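\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Sharp Iteration Complexity of a Modified FISTA, with Improved Convergence in Two Variables but not in Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithm mFISTA, due to Sim, minimizes the sum of a smooth, possibly nonconvex function and a convex function with bounded domain. We determine how far its iteration bounds can be improved. On nonconvex problems with fixed curvature bounds and diameter, its worst case complexity is $\Theta(\epsilon^{-2}/\log^2(1/\epsilon))$ in two variables and $\Theta(\epsilon^{-2})$ in three or more. The same holds for the proximal gradient method. In unrestricted dimension, one weighted square-summability inequality describes how large the residuals of mFISTA can be, up to an absolute constant. This inequality gives $o(\epsilon^{-2})$ iterations on every fixed problem, without the earlier assumption that the iterates converge. Conversely, every nonincreasing square-summable sequence is a lower bound for the residuals on a single problem in three variables with convergent iterates. For convex problems, the bound $o(\epsilon^{-2/3})$ cannot be replaced by any prescribed smaller order, already in nine variables.
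\end{abstract}

\section{Introduction}\label{sec:intro}

FISTA \cite{Beck} and related accelerated methods have been extended to the minimization of $f+h$, where $f$ has an $L$-Lipschitz gradient and curvature at least $-m$, and $h$ is convex with a domain of diameter at most $D$. The methods in \cite{Ghadimi,Liang}, suitably tuned, find an $\epsilon$-approximate stationary point in $\mathcal O(\epsilon^{-2})$ iterations, and in $\mathcal O(\epsilon^{-2/3})$ iterations when $m=0$. Sim \cite{Sim} obtains both bounds with Algorithm mFISTA, which is not given $m$. He also shows that on a fixed problem they improve to $o(\epsilon^{-2/3})$ if $f$ is convex, and to $o(\epsilon^{-2})$ if the iterates converge.

\medskip\noindent
The known examples of slow convergence do not tell us whether these results are sharp. Those for steepest descent in \cite{Cartis,Gratton} travel a distance that grows without bound as $\epsilon\to0$, whereas the iterates in \cite{Sim} stay in a bounded subset of a fixed $\R^n$. For convex problems, Du \cite{Du} finds the exact worst case, of order $k^{-3/2}$, for the smallest gradient queried by Nesterov's method in $k$ steps. His function and its dimension both depend on $k$. Gratton, Sim and Toint \cite{Gratton} ask whether little-$o$ bounds can be refined further for specific methods.

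\medskip\noindent
We answer these questions for mFISTA. Let $v_k$ be its $k$th residual and let $N(\epsilon)$ be the first $k$ with $\|v_k\|\le\epsilon$.
\begin{itemize}
\item Every problem satisfies $\sum_k\min\{k^2,L/m\}\|v_k\|^2=\mathcal O(L^2D^2)$. In unrestricted dimension this is, up to a constant, the only limit on how large the residuals can be. Hence the worst case of $N(\epsilon)$ has order $1+(LD/\epsilon)^{2/3}+LmD^2/\epsilon^2$, uniformly in all parameters (Theorems \ref{thm:upper} and \ref{thm:profile}).
\item For fixed $L,m,D>0$, the worst case has order $\epsilon^{-2}/\log^2(1/\epsilon)$ in $\R^2$ and $\epsilon^{-2}$ in $\R^n$, $n\ge3$ (Theorem \ref{thm:dim}).
\item For $m>0$ and $n\ge3$, a positive nonincreasing sequence $\{\psi_k\}$ is a lower bound for $\{\|v_k\|\}$ on some fixed problem if and only if $\sum\psi_k^2<\infty$ (Theorem \ref{thm:single}).
\item If $\sum k^{1/2}\psi_k<\infty$, such a sequence is a lower bound on a fixed convex problem in $\R^9$ (Theorem \ref{thm:convex}).
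\end{itemize}
It follows that neither little-$o$ bound in \cite{Sim} admits a quantitative refinement valid for all problems.

\medskip\noindent
Our lower bounds concern a specific algorithm. Methods that search away from the descent trajectory are polynomially faster in the plane \cite{Bubeck,Hollender}. Recent oracle lower bounds show that gradient descent is optimal for $n\ge7$ \cite{Fixed1}, and optimal up to logarithmic factors for $n\ge6$ \cite{Fixed2}.

\medskip\noindent
The difference between two and three variables comes from Sard's theorem. A slow run in a bounded set resembles Whitney's function that is not constant on an arc of critical points \cite{Whitney}, and we build such runs along snowflake curves of the classical Koch--Assouad type \cite{Assouad}. In the plane, Bates' theorem \cite{Bates} excludes such an arc when the gradient is Lipschitz. Proposition \ref{prop:plane} is a sharp quantitative form of this obstruction. It gains two logarithms over volume bounds of the kind used for near-critical values \cite{Yomdin}, and we know of no earlier statement of it.

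\medskip\noindent
Two further devices have precedents. Theorem \ref{thm:profile} adapts the Huber example, in which a long slope ends at a quadratic wall; see, for example, \cite{Vernimmen}. Theorem \ref{thm:convex} combines a rotating trajectory with one scalar coordinate, as Pokutta and Stellato \cite{Pokutta} do for strongly convex functions.

\medskip\noindent
Section \ref{sec:problem} recalls the problem and the algorithm. Section \ref{sec:technical} contains the energy estimates and the geometric results. The complexity theorems are proved in Section \ref{sec:rates}, and Section \ref{sec:conclusion} lists what remains open.

\subsection{Notations and facts}

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if also $B\lesssim A$.

\medskip\noindent
We use two extension theorems. Let a value $F_a\in\R$ and a vector $G_a\in\R^n$ be given at each point $a$ of an arbitrary set $E\subseteq\R^n$.
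\begin{itemize}
\item[(F1)] If $\|G_a-G_{a'}\|\le\lambda\|a-a'\|$ and $|F_a-F_{a'}-\ip{G_{a'}}{a-a'}|\le\lambda\|a-a'\|^2$ on $E\times E$, then these are the values and gradients of a function on $\R^n$ with $C\lambda$-Lipschitz gradient.
\item[(F2)] If $F_a-F_{a'}-\ip{G_{a'}}{a-a'}\ge\|G_a-G_{a'}\|^2/(2L)$ on $E\times E$, then they are the values and gradients of a convex function on $\R^n$ with $L$-Lipschitz gradient.
\end{itemize}
The first is the Whitney--Glaeser theorem. Both are proved in \cite{Azagra}; see also \cite{Taylor} for (F2).

\section{The Optimization Problem and Algorithm mFISTA}\label{sec:problem}

The problem is
\[
\min_{y\in\R^n}\ \phi(y):=f(y)+h(y).
\]
An \emph{instance with parameters} $(L,m,D)$, where $0\le m\le L$, consists of the following. The function $h$ is proper, lower semicontinuous and convex, and $\dom h$ is closed with diameter at most $D$. On a closed convex set $\Omega\supseteq\dom h$, the gradient of $f$ is $L$-Lipschitz and
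\[
f(y)-l_f(y;x)\ge-\frac m2\|y-x\|^2,\qquad l_f(y;x):=f(x)+\ip{\nabla f(x)}{y-x}.
\]
A starting point $y_0\in\dom h$ is given. We denote a minimizer by $y^*$. All our examples have $\Omega=\R^n$.

\medskip\noindent
Let $a_0=1$, let $a_k>0$ solve $a_k(a_k-1)=a_{k-1}^2$, and put $\beta_k=(a_{k-1}-1)/a_k$. We write $d_k=y_k-y_{k-1}$, with $d_0=0$ and $\beta_0=0$.

\noindent\rule{\columnwidth}{1pt}

\centerline{\textbf{Algorithm mFISTA} \cite{Sim}}

\noindent\rule{\columnwidth}{1pt}

\noindent\textbf{Initialization.} Put $x_1=y_0$ and $L_1=0$. For $k=1,2,\dots$ perform the steps below.

\medskip\noindent\textbf{Step 1.} With $f_k(y)=f(y)+\frac{L_k}2\|y-y_{k-1}\|^2$, let
\[
y_k=\operatorname{argmin}_y\ \{l_{f_k}(y;x_k)+h(y)+2L\|y-x_k\|^2\}.
\]
\textbf{Step 2.} Let $x_{k+1}$ be the projection of $y_k+\beta_kd_k$ onto $\Omega$, and let
\[
v_k=\nabla f(y_k)-\nabla f(x_k)+L_k(y_{k-1}-x_k)+4L(x_k-y_k).
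\]
\textbf{Step 3.} Let $L_{k+1}=0$ if $x_{k+1}=y_k$, and otherwise
\[
L_{k+1}=\max\left\{0,\ \frac{2(l_f(y_k;x_{k+1})-f(y_k))}{\|y_k-x_{k+1}\|^2}\right\}.
\]
\noindent\rule{\columnwidth}{1pt}

\medskip\noindent
We have $v_k\in\nabla f(y_k)+\partial h(y_k)$ and $0\le L_k\le m$. We let the algorithm run forever and study the stopping index $N(\epsilon)=\min\{k:\|v_k\|\le\epsilon\}$.

\begin{remark}\label{rem:scaling}
Multiplying $f,h,L,m$ by $\lambda>0$ preserves the iterates and multiplies $v_k$ by $\lambda$. \emph{We therefore take $4L=1$ in Section \ref{sec:technical} and in all proofs.} Replacing $f,h$ by $\lambda^2f(\cdot/\lambda),\lambda^2h(\cdot/\lambda)$ preserves $L,m$ and multiplies the iterates, the residuals and $D$ by $\lambda$. We call this a dilation.
\end{remark}

\begin{proposition}\label{prop:coeff}
For $k\ge1$ we have $(k+1)/2\le a_{k-1}\le k$ and $1-\beta_k\le4/(k+2)$. Also $\beta_1=0$, $\frac14\le\beta_2\le\beta_3\le\dots<1$ and $k(1-\beta_k)\to3$. The sequence $u_1=1$, $u_{k+1}=1+\beta_ku_k$ is nondecreasing, with $k/5\le u_k\le k$.
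\end{proposition}

\begin{proof}
Since $a_k=(1+\sqrt{1+4a_{k-1}^2})/2$, the difference $a_k-a_{k-1}$ lies in $[\frac12,1]$ and tends to $\frac12$. The claims on $\beta_k$ follow from $\beta_2=0.28\ldots$ and the identities
\[
1-\beta_k=\frac{a_k-a_{k-1}+1}{a_k},\qquad \beta_k=\Big(1-\frac1{a_{k-1}}\Big)\Big(1-\frac1{a_k}\Big)^{1/2}.
\]
The claims on $u_k$ follow by induction, using $1+(1-4/k)k/5=(k+1)/5$.
\end{proof}

\section{Technical Preliminaries}\label{sec:technical}

We begin with two energies. The first is the usual one for inertial methods (see, for example, \cite{Chambolle}), and the second is the one used in \cite{Sim}. With $\zeta_k=y_{k-1}+a_{k-1}d_k$, put
\begin{align*}
E_k&=\phi(y_k)-\phi(y^*)+\tfrac12\|d_k\|^2,\\
W_k&=a_{k-1}^2[\phi(y_k)-\phi(y^*)]+\tfrac12\|\zeta_k-y^*\|^2,\qquad W_0=\tfrac12D^2,\\
q_k&=\tfrac14\|y_k-x_k\|^2+\tfrac12L_k\|d_k\|^2.
\end{align*}

\begin{lemma}\label{lem:energy}
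For $k\ge1$,
\begin{equation}\label{eq:W}
\|v_k\|^2\le10q_k,\qquad W_k+a_{k-1}^2q_k\le W_{k-1}+2mD^2k,\qquad a_{k-1}^2E_k\le2W_k+D^2.
\end{equation}
For $k\ge2$,
\begin{equation}\label{eq:E}
E_{k-1}-E_k\ge\max\{q_k,\ \tfrac18\|d_k-d_{k-1}\|^2\}.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from $\|v_k\|\le\frac32\|y_k-x_k\|+L_k\|d_k\|$ by Cauchy--Schwarz. The third follows from $a_{k-1}\|d_k\|\le\|\zeta_k-y^*\|+D$.

The subproblem in Step 1 is $1$-strongly convex, and $f_k(y_k)\le l_{f_k}(y_k;x_k)+\frac14\|y_k-x_k\|^2$. Hence, for $y\in\dom h$,
\begin{equation}\label{eq:basic}
\phi(y_k)+q_k+\tfrac12\|y-y_k\|^2\le l_{f_k}(y;x_k)+h(y)+\tfrac12\|y-x_k\|^2.
\end{equation}
Step 3 gives $l_{f_k}(y_{k-1};x_k)\le f(y_{k-1})$. Since $\|x_k-y^*\|\le2D$, we also have
\[
l_{f_k}(y^*;x_k)-f(y^*)\le\tfrac{L_k}2\|y^*-y_{k-1}\|^2+\tfrac{m-L_k}2\|y^*-x_k\|^2\le2mD^2.
\]
Write $a=a_{k-1}$ and $p=(1-1/a)y_{k-1}+y^*/a\in\Omega$. Add \eqref{eq:basic} at $y_{k-1}$ and at $y^*$ with weights $a(a-1)$ and $a$. The squared distances combine to $\frac12a^2(\|x_k-p\|^2-\|y_k-p\|^2)$ on the right. Here $a(y_k-p)=\zeta_k-y^*$. Projection does not increase the distance to $p$, so $a\|x_k-p\|$ is at most $\|\zeta_{k-1}-y^*\|$ for $k\ge2$, and it is at most $D$ for $k=1$. This proves \eqref{eq:W}.

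Now let $e=x_k-y_{k-1}$. By \eqref{eq:basic} at $y_{k-1}$,
\[
E_{k-1}-E_k\ge q_k+\tfrac12(\|d_{k-1}\|^2-\|e\|^2).
\]
The projection satisfies $\beta_{k-1}\ip{d_{k-1}}{e}\ge\|e\|^2$, so $\|d_{k-1}\|^2-\|e\|^2\ge\|e-d_{k-1}\|^2$. As $d_k-d_{k-1}=(y_k-x_k)+(e-d_{k-1})$, we obtain \eqref{eq:E}.
\end{proof}

\noindent The next result is the source of the gain in two variables. Comparing areas would give only $\sqrt M$.

\begin{proposition}\label{prop:plane}
If $z_1,\dots,z_M\in\R^2$, $M\ge2$, satisfy $\|z_i-z_j\|^2\ge|i-j|$ for all $i,j$, then their diameter is at least $c\sqrt M\log M$.
\end{proposition}

\begin{proof}
Define the locally Lipschitz functions
\[
\delta(x)=\min_i\|x-z_i\|,\qquad F(x)=\min_i\{i+3\|x-z_i\|^2\},\qquad G_s=|F-s|+\delta^2 .
\]
Suppose that $j$ attains $\delta(x)$ and $i$ attains $F(x)$, and put $\rho=\|x-z_i\|$. Then $3(\rho^2-\delta^2)\le j-i\le(\rho+\delta)^2$, so $\rho\le2\delta$. Therefore $F(z_j)=j$, and the local Lipschitz constants of $F$ and $G_s$ are at most $12\delta$ and $14\delta$. In particular,
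\[
G_s(x)\le|j-s|+7\|x-z_j\|^2\qquad\text{for every }j.
\]
Let $A_s(t)$ be the area of the bounded open set $\{G_s<t\}$, and let $\alpha(t)=\inf_{1\le s\le M}A_s(t)/t$. The last inequality gives $\alpha(t)\ge\pi/14$ for $t\ge1$.

By the isoperimetric inequality, $\{G_s=t\}$ has length at least $2\sqrt{\pi A_s(t)}$. For $1\le T\le M-1$ and $1\le s\le M$, the coarea formula then yields
\begin{equation}\label{eq:coarea}
2\sqrt\pi\int_1^T\sqrt{\alpha(t)}\,\frac{dt}t\le\int_{\{G_s<T\}}\frac{\|\nabla G_s\|}{G_s^{3/2}}\,dx\le14\int_{\{G_s<T\}}\frac{\delta}{G_s^{3/2}}\,dx.
\end{equation}
Fix $s_0\in[1,M]$ and integrate \eqref{eq:coarea} over $s$ in a subinterval of $[1,M]$ that has length $T$ and contains $s_0$. For these $s$ we have $\{G_s<T\}\subseteq\{G_{s_0}<2T\}$. Wherever $\delta>0$,
\[
\int_{\R}\frac{\delta\,ds}{(|F-s|+\delta^2)^{3/2}}=4.
\]
The integral of the right side of \eqref{eq:coarea} is thus at most $56A_{s_0}(2T)$. Taking the infimum over $s_0$ gives
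\[
\alpha(2T)\gtrsim\int_1^T\sqrt{\alpha(t)}\,\frac{dt}t.
\]
Since $t\alpha(t)$ is nondecreasing, it follows that $\alpha(2^l)\gtrsim\sum_{i=0}^{l-2}\sqrt{\alpha(2^i)}$ for $4\le2^l\le M$. Induction on $l$ gives $\alpha(2^l)\ge c(l+1)^2$ for a sufficiently small $c$. Hence $A_1(M)\gtrsim M\log^2M$. If $\Delta$ is the diameter, then $A_1(M)\le\pi(\Delta+\sqrt M)^2$ and $\Delta\ge\sqrt{M-1}$. The result follows.
\end{proof}

\noindent We now construct the curves that the algorithm will be made to follow. Fix $b=10^4$. A \emph{path} is a continuous map $P$ from $[0,T]$, or from $[0,\infty)$ if $T=\infty$, into $\R^2$ or $\R^3$ with the following properties. On each $[i-1,i]$ it moves at constant speed $\ell_i>0$ along an \emph{edge} parallel to a coordinate axis. Consecutive edges have equal or orthogonal directions, and $1/b\le\ell_{i+1}/\ell_i\le b$. Put $\ell(t)=\ell_{\lfloor t\rfloor+1}$ and
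\[
\mu(s,t)=\int_s^t\ell(u)^2\,du,\qquad\nu(s,t)=\min\{1,t-s\}\,\mu(s,t).
\]
The path is \emph{separated} if, with an absolute constant and for all $s<t$,
\begin{equation}\label{eq:sep}
\|P(t)-P(s)\|^2\gtrsim\nu(s,t).
\end{equation}

\begin{lemma}\label{lem:hier}
Suppose the parameter interval of a finite path is split repeatedly into consecutive parts, until $P$ is affine on every part. Suppose that each split of an interval $A$ has the following properties for $s<t$ in $A$.
\begin{itemize}
\item[\rm(H1)] If $[s,t]$ contains one of the parts, then $\|P(t)-P(s)\|^2\gtrsim\mu(A)$.
\item[\rm(H2)] If $s,t$ lie in consecutive parts with common endpoint $u$, then
\[
\|P(t)-P(s)\|\gtrsim\|P(s)-P(u)\|+\|P(t)-P(u)\|.
\]
\end{itemize}
Then the path is separated.
\end{lemma}

\begin{proof}
Take the smallest interval $A$ of the hierarchy that contains $s$ and $t$. If $P$ is affine on $A$, or if (H1) applies, then \eqref{eq:sep} holds. Otherwise $s$ and $t$ are interior points of consecutive parts with common endpoint $u$. This third case cannot occur for the pairs $(s,u)$ and $(u,t)$, because $u$ is an endpoint of the smallest interval containing either pair. So \eqref{eq:sep} holds for both pairs.

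By (H2), it remains to check that $\nu(s,t)\lesssim\nu(s,u)+\nu(u,t)$. This is an equality if both subintervals have length at least $1$. If not, the bound on $\ell_{i+1}/\ell_i$ shows that $\nu(s,t)$ is comparable to the value of $\nu$ on the longer subinterval.
\end{proof}

\begin{proposition}\label{prop:paths}
\begin{itemize}
\item[\rm(a)] For each $l\ge0$ there is a separated path in $\R^2$ with at least $2\cdot9^l$ edges, all of length $1$, and diameter $\lesssim(l+1)3^l$.
\item[\rm(b)] Let $\ell_1,\ell_2,\dots$ be a finite or infinite sequence of powers of $1/b$ with $\ell_{i+1}/\ell_i\in\{1,1/b\}$ and $\sum\ell_i^2\le1$. These are the edge lengths of a separated path in $\R^3$ of diameter at most $1$. If the path is infinite, $P(t)$ converges as $t\to\infty$.
\item[\rm(c)] For each integer $K\ge1$ there is an infinite path in $\R^3$ with $\|P\|\le2$, $\ell\le1$ and $\ell(t)^2\asymp K^2/t$ for $t\ge4K^2$, which satisfies \eqref{eq:sep} whenever $\mu(s,t)\le1$.
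\end{itemize}
\end{proposition}

\begin{proof}
(a) We insert gaps into Peano's curve. Let $Q_0$ have vertices $(0,0)$, $(1,0)$, $(1,1)$. Suppose $Q_l\subseteq[0,r_l]^2$ joins $(0,0)$ to $(r_l,r_l)$. Place nine copies in a $3\times3$ array with gaps of width $3^l$. Reflect the copies in the middle row from left to right, and those in the middle column from top to bottom. Visit the first column upwards, the second downwards and the third upwards. The end of each copy then faces the start of the next across a gap, and we join them by a straight link of $3^l$ unit edges. This defines $Q_{l+1}$.

We have $r_l=(1+2l/3)3^l$. The number of edges satisfies $T_{l+1}=9T_l+8\cdot3^l$, so $2\cdot9^l\le T_l\le4\cdot9^l$.

Split $Q_{l+1}$ into its nine copies and eight links, and split $Q_0$ into its edges. The nine squares, the links and the two endpoints of $Q_{l+1}$ are products of closed intervals. The endpoints of these intervals belong to a set of six numbers that are at least $3^l$ apart. Any two of these sets that are disjoint are therefore at distance at least $3^l$. Nonconsecutive ones are disjoint, so (H1) holds. Each link leaves its square along an outer normal, so (H2) holds. Both properties are clear for $Q_0$.

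\smallskip
(b) We first build a self-avoiding lattice path, the \emph{template}, from $0$ to $(b,0,0)$ with exactly $b^2$ unit edges. Fix a self-avoiding lattice path $\Gamma\subseteq[0,200]^2$ that starts at $0$ and has $4(b-1)$ edges; sweeping the rows in turn gives one. Start with the straight path along the first axis. For $x=3b/8+2i$, $0\le i<b/8$, replace the edge from $x$ to $x+1$ by a detour: follow $\{x\}\times\Gamma$, take one step along the first axis, and return along $\{x+1\}\times\Gamma$. The number of edges becomes $b+(b/8)\cdot8(b-1)=b^2$.

The \emph{spindle} of a segment of length $\ell$ is the convex hull of the segment and the ball of radius $\ell/10$ about its midpoint. The spindle of each template edge lies in the spindle of $[0,(b,0,0)]$. For edges on the axis this follows from convexity. The spindles of the other edges lie within distance $300$ of the part $[3b/8,5b/8]$ of the axis, and the large spindle contains the $750$-neighbourhood of that part.

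To \emph{refine} an edge is to replace it by a similar copy of the template, with the same endpoints and with edges parallel to the axes. This preserves the sum of squared lengths, and all descendants of an edge stay in its spindle. Spindles of disjoint unit lattice edges are at least $4/5$ apart, and the same holds for a spindle and a lattice point off its edge. This gives (H1). Spindles of consecutive edges lie in cones of half-angle less than $12^\circ$ whose axes are at least $90^\circ$ apart. This gives (H2). So every path obtained from a unit segment by finitely many refinements is separated.

Place intervals of lengths $\ell_1^2,\ell_2^2,\dots$ consecutively in $[0,1]$, starting at $0$. The lengths are nonincreasing powers of $b^{-2}$, so these are $b^2$-adic intervals. They correspond to consecutive edges of lengths $\ell_i$ in the refinement tree, and these edges form $P$. Any initial portion of $P$ extends to a finite refinement of the whole segment by repeating its last edge length. Hence $P$ is separated. In each generation an infinite $P$ eventually stays in one spindle, so it converges.

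\smallskip
(c) Go repeatedly around the boundary of $[0,1]^2\times\{0\}$. For $l=0,1,\dots$, make $K^2$ laps in which every side is refined into edges of length $b^{-l}$. During stage $l\ge1$ we have $t\asymp K^2b^{2l}$. If $\mu(s,t)\le1$, then $[s,t]$ lies within two consecutive sides. Lemma \ref{lem:hier} applies to their union by the spindle estimates in (b).
\end{proof}

\begin{lemma}\label{lem:smooth}
For every path with $T\ge2$ there is a smooth curve $Y(t)$, $0\le t\le T-1$, with $Y(t)$ in the convex hull of $P([t,t+1])$, such that
\begin{itemize}
\item $Y$ is affine with speed $\ell_1$ on $[0,\frac12]$;
\item $\|Y^{(p)}(t)\|\lesssim\ell(t)$ for $1\le p\le4$;
\item $\|Y(t)-Y(s)\|^2\gtrsim\nu(s,t)$ for every pair $s<t$ that satisfies \eqref{eq:sep}.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y(t)=\int P(t+u)\chi(u)\,du$, where $\chi$ is a smooth probability density supported in $[0,\tau]$ and $\tau\le\frac14$ is a small absolute constant. Only the last claim needs an argument.

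If $t-s\le\frac12$, then $[s,t+\tau]$ meets at most two edges. Their unit directions $e,e'$ are equal or orthogonal, so $\ip{Y'}{e+e'}\gtrsim\ell(s)$ on $[s,t]$, which suffices. If $t-s>\frac12$, then $\ell(s)+\ell(t)\lesssim\sqrt{\nu(s,t)}$. As $\|Y-P\|\le b\tau\ell$, the claim follows from \eqref{eq:sep} when $\tau$ is small.
\end{proof}

\begin{proposition}\label{prop:real}
For each $m\in(0,L]$ there is an integer $K\ge2$ with the following property. Every separated path with $T\ge2$ gives an instance in the same space, in which $\nabla f$ is $m$-Lipschitz and $h$ is the indicator of a ball of diameter $\lesssim\operatorname{diam}P$. For $1\le k\le K(T-1)$, the point $y_k$ is interior to the ball,
\[
L_k=0\qquad\text{and}\qquad\|v_k\|=\|\nabla f(y_k)\|\ge\ell(k/K)/K^2.
\]
If $T=\infty$ and $P$ converges, then $\{y_k\}$ converges.
\end{proposition}

\begin{proof}
We prescribe the iterates and then find $f$. Let $K=2K_0$ be large; no implied constant below depends on $K$. Define times by $t_k=k/K$ for $k\ge K_0$, and by
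\[
t_k-t_{k-1}=\frac{u_k}{Ku_{K_0}}\qquad(1\le k\le K_0).
\]
Then $0\le t_0<t_{K_0}=\frac12$. Fix a unit vector $e$ and set
\[
y_k=Y(t_k)+(-1)^k\rho_ke,\qquad
\rho_k=\begin{cases}0,&k\le K_0,\\ \Lambda\ell(t_k)/K^2,&k>K_0,\end{cases}
\]
where $\Lambda$ is an absolute constant chosen below. Put $x_k=y_{k-1}+\beta_{k-1}d_{k-1}$ and
\begin{equation}\label{eq:g}
g_k=x_k-y_k=-(d_k-d_{k-1})-(1-\beta_{k-1})d_{k-1}.
\end{equation}

For $k\le K_0$ we have $d_k=u_kd_1$, so $g_k=-d_1$. Its norm lies between $2\ell_1/K^2$ and $10\ell_1/K^2$. For $k>K_0$, the times $t_{k-2},t_{k-1},t_k$ are spaced by $1/K$ and $1-\beta_{k-1}\le8/K$. So $Y$ contributes at most $C\ell(t_k)/K^2$ to $g_k$. The alternating term contributes
\[
-(-1)^k[\rho_k+(1+\beta_{k-1})\rho_{k-1}+\beta_{k-1}\rho_{k-2}]\,e.
\]
With $\Lambda=C+1$ we obtain, for all $k$,
\begin{equation}\label{eq:gsize}
\ell(t_k)/K^2\le\|g_k\|\lesssim\ell(t_k)/K^2,\qquad\|d_k\|\lesssim\ell(t_k)(t_k-t_{k-1}).
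\end{equation}

Let $F_k=\sum_{i\le k}\ip{g_i}{d_i}$. At both $x_k$ and $y_k$, prescribe the value and gradient of the affine function
\[
H_k(y)=F_k+\ip{g_k}{y-y_k}.
\]
We check (F1) for $a\in\{x_i,y_i\}$ and $a'\in\{x_j,y_j\}$, $i\le j$. If $i=j$ or $j\le K_0$, then $H_i=H_j$ and there is nothing to prove. Otherwise $t_j-t_i\ge1/K$. With $\nu=\nu(t_i,t_j)$, this gives $\mu(t_i,t_j)\le K\nu$ and $\ell(t_i)+\ell(t_j)\lesssim K\sqrt\nu$. By \eqref{eq:gsize},
\[
\|g_i\|+\|g_j\|+\rho_i+\rho_j\lesssim\frac{\sqrt\nu}K,\qquad|F_j-F_i|\lesssim\frac{\mu(t_i,t_j)}{K^2}\le\frac\nu K.
\]
For large $K$, Lemma \ref{lem:smooth} now gives $\|a-a'\|\gtrsim\sqrt\nu$. The values prescribed at $y_k$ and $x_k$ are $F_k$ and $F_k+\|g_k\|^2$, so (F1) holds with $\lambda\lesssim1/K$. Choose $K$ so that the resulting $\nabla f$ is $m$-Lipschitz. Let $h$ be the indicator of a ball of diameter $C\operatorname{diam}P$ with all $y_k$ in its interior.

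By construction, $l_f(y_k;x_{k+1})=H_{k+1}(y_k)=F_k=f(y_k)$. Induction shows that the algorithm has $L_k=0$, produces the prescribed points, and has $v_k=g_k$. Finally, $\ell(t_k)=\ell(k/K)$. If $P$ converges, then $Y$ converges and $\rho_k\to0$.
\end{proof}

\section{Sharp Convergence Rates of Algorithm mFISTA: Non-asymptotic and Asymptotic}\label{sec:rates}

Put $w_k=\min\{k^2,L/m\}$, with $w_k=k^2$ if $m=0$.

\begin{theorem}\label{thm:upper}
Every instance with parameters $(L,m,D)$ satisfies
\begin{equation}\label{eq:main}
\sum_{k=1}^\infty w_k\|v_k\|^2\le1920\,L^2D^2.
\end{equation}
Consequently,
\begin{equation}\label{eq:complexity}
N(\epsilon)\lesssim1+\Big(\frac{LD}\epsilon\Big)^{2/3}+\frac{LmD^2}{\epsilon^2}.
\end{equation}
On each fixed instance $N(\epsilon)=o(\epsilon^{-2})$, and $N(\epsilon)=o(\epsilon^{-2/3})$ if $m=0$.
\end{theorem}

\begin{proof}
If $mM^2\le L=\frac14$, summing \eqref{eq:W} gives $W_M+\sum_{k\le M}a_{k-1}^2q_k\le D^2$. As $k^2\le4a_{k-1}^2$, this proves \eqref{eq:main} for $m=0$. For $m>0$ take $M=\lfloor\sqrt{L/m}\rfloor$, so that $L/m\le4a_{M-1}^2$. By \eqref{eq:E}, $\sum_{k>M}q_k\le E_M$. Hence
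\[
\sum_kw_kq_k\le4\sum_{k\le M}a_{k-1}^2q_k+4(2W_M+D^2)\le12D^2,
\]
and \eqref{eq:main} follows from $\|v_k\|^2\le10q_k$.

Next, $\sum_{k\le M}w_k\asymp\min\{M^3,ML/m\}$ for every $M$, and
\[
\epsilon^2\sum_{k<N(\epsilon)}w_k\le\sum_kw_k\min\{\epsilon^2,\|v_k\|^2\}.
\]
The right side is bounded by \eqref{eq:main}, and it tends to $0$ with $\epsilon$ by dominated convergence. This gives the remaining claims.
\end{proof}

\noindent The converse holds for arbitrary sequences, monotone or not.

\begin{theorem}\label{thm:profile}
There is an absolute $c>0$ with the following property. If $\psi_1,\dots,\psi_n>0$ and $\sum_{k\le n}w_k\psi_k^2\le cL^2D^2$, then some instance in $\R^n$ with parameters $(L,m,D)$ satisfies
\[
\|v_k\|\ge\operatorname{dist}(0,\nabla f(y_k)+\partial h(y_k))\ge\psi_k\qquad(1\le k\le n).
\]
In particular, when the dimension is unrestricted, \eqref{eq:complexity} is attained up to an absolute constant for all $L,m,D,\epsilon$.
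\end{theorem}

\begin{proof}
We use a separable $f$ on a box, with coordinate $k$ responsible for the residual at iteration $k$. The coordinates interact only through the numbers $L_k$. Replacing $m$ by $m/250$ changes $w_k$ by a bounded factor, so we may assume $m\le10^{-3}$. Put
\[
\tau_k=\min\{k,m^{-1/2}\}\asymp\sqrt{w_k},\qquad\gamma_1=1,\qquad\gamma_{k+1}=(1+m\tau_k/28)\gamma_k.
\]
Splitting the sum at $i=m^{-1/2}$, beyond which it is geometric, gives $\sum_{i\le k}\gamma_i\le30\tau_k\gamma_k$.

For any numbers $L_k\in[0,m]$, consider the scalar iteration in which the derivative at the $k$th query point $\xi_k$ is $-\gamma_k$. Starting from $p_0=s_0=\xi_1=0$, it reads
\[
s_k=(1-L_k)\beta_{k-1}s_{k-1}+\gamma_k,\qquad p_k=p_{k-1}+s_k,\qquad\xi_{k+1}=p_k+\beta_ks_k.
\]
It satisfies
\[
\tau_k\gamma_k/7\le s_k\le30\tau_k\gamma_k,\qquad p_k\le900\tau_k^2\gamma_k.
\]
The upper bounds follow from $s_k\le\sum_{i\le k}\gamma_i$. The lower bound follows by induction from $(1-L_{k+1})\beta_k\gamma_k/\gamma_{k+1}\ge\max\{0,1-6/\tau_k\}$ and $\tau_{k+1}\le\tau_k+1$. In particular $ms_k\le\gamma_k$, so $p_k\ge\xi_k$. Using $\xi_2-\xi_1=s_1$ and $\beta_k\ge\frac14$ for $k\ge2$, we get
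\begin{equation}\label{eq:spacing}
\xi_{k+1}-\xi_k\ge s_k/4\ge\tau_k\gamma_k/28,\qquad0\le\gamma_{k+1}-\gamma_k\le m(\xi_{k+1}-\xi_k).
\end{equation}

Define $G_k:\R\to\R$ by $G_k(0)=0$ and the following continuous derivative. It equals $-1$ on $(-\infty,0]$, interpolates the values $-\gamma_i$ linearly at $\xi_1,\dots,\xi_k$, and has slope $\sigma$ on $[\xi_k,\infty)$. Here $\sigma=\frac14$ if $\tau_k\ge300$, and $\sigma=0$ otherwise. By \eqref{eq:spacing}, $-m\le G_k''\le\frac14$ almost everywhere.

On $G_k$ the first $k$ iterates are $p_1,\dots,p_k$. The next one is
\[
p=\xi_k+(1-\sigma)(\xi_{k+1}-\xi_k)+\gamma_k-L_{k+1}\beta_ks_k.
\]
Thus $\xi_k+(1-\sigma)(\xi_{k+1}-\xi_k)\le p\le3p_k$. If $\sigma=0$, then $G_k'(p)=-\gamma_k$. If $\sigma=\frac14$, then $G_k'(p)\ge(\tau_k/150-1)\gamma_k$. In both cases $|G_k'(p)|\ge\tau_k\gamma_k/300$.

Now put $\lambda_k=300\psi_{k+1}/(\tau_k\gamma_k)$ and
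\[
f(y)=-\psi_1y^{(1)}+\sum_{k=1}^{n-1}\lambda_k^2\,G_k\big(y^{(k+1)}/\lambda_k\big),\qquad y_0=0.
\]
Let $h$ be the indicator of $\prod_k[0,10^6\tau_k\psi_k]$, and let the $L_k$ be those that the algorithm generates.

This definition is not circular. The numbers $L_1,\dots,L_k$ determine $\xi_1,\dots,\xi_{k+1}$. They therefore determine $G_1,\dots,G_k$ completely, and every later $G_j$ on $(-\infty,\xi_{k+1}]$. This is all that is needed to compute $y_k$, $x_{k+1}$ and $L_{k+1}$, and \eqref{eq:spacing} ensures that $L_{k+1}\in[0,m]$.

The box has diameter at most $D$ if $c$ is small. The $k$th coordinates of $y_1,\dots,y_k$ are interior to the $k$th side, and $|\partial_kf(y_k)|\ge\psi_k$. This proves the first claim. For the second, take $\psi_k=2\epsilon$ and $n$ as large as allowed.
\end{proof}

\noindent We now fix the dimension. The following is our main theorem.

\begin{theorem}\label{thm:dim}
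Let $0<m\le L$ and $R=LD/\epsilon\ge2$. Let $N_n^*$ be the largest value of $N(\epsilon)$ over instances in $\R^n$ with parameters $(L,m,D)$. Up to factors that depend only on $m/L$,
\[
N_2^*\ \text{ has order }\ \frac{R^2}{\log^2R},\qquad\qquad N_n^*\ \text{ has order }\ R^2\quad(n\ge3).
\]
Moreover, $N_2^*\lesssim R^{7/4}+(m/L)R^2/\log^2R$ with an absolute constant.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} For $n\ge3$ use \eqref{eq:complexity}. Let $n=2$, and take $D=1$ by dilation, so that $\epsilon=1/(4R)$. Put $N=N(\epsilon)-1$. We may assume that $N\ge C_0R^{7/4}$ for a large absolute constant $C_0$.

By \eqref{eq:W}, $E_1\le3$, so \eqref{eq:E} gives $\sum_{k\ge2}\|d_k-d_{k-1}\|^2\le24$. Summation by parts and Cauchy--Schwarz give
\[
\sum_{k=1}^N\|d_k\|^2=\ip{d_N}{y_N-y_0}-\sum_{k=2}^N\ip{d_k-d_{k-1}}{y_{k-1}-y_0}\lesssim\sqrt N.
\]
By \eqref{eq:main}, also $\sum_{k\le N}\|v_k\|\lesssim\sqrt N$. So at least half of the indices $k\le N$ satisfy
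\[
\|d_k\|^2+\|v_k\|\le C/\sqrt N.
\]
Among them choose $k_1<\dots<k_M$, where $M=\lfloor N^{1/4}\rfloor$, with consecutive differences at least $N/(4M)$.

Since $v_k\in\nabla f(y_k)+\partial h(y_k)$, every $y\in\dom h$ satisfies
\[
\phi(y_k)-\phi(y)\le\|v_k\|+\tfrac m2\|y-y_k\|^2.
\]
Each iteration $2\le k\le N$ lowers $E_k$ by at least $\epsilon^2/10$. Hence, for $i<j$,
\[
(j-i)\frac{N\epsilon^2}{40M}\le E_{k_i}-E_{k_j}\le\frac m2\|y_{k_i}-y_{k_j}\|^2+\frac C{\sqrt N}.
\]
We have $N^{3/2}\epsilon^2/M\ge N^{5/4}\epsilon^2\ge C_0^{5/4}/16$. For large $C_0$, the last term above is therefore at most half of the left side, and
\[
m\|y_{k_i}-y_{k_j}\|^2\ge(j-i)\frac{N\epsilon^2}{40M}.
\]
These points have diameter at most $1$. Proposition \ref{prop:plane}, after rescaling, gives $m\gtrsim N\epsilon^2\log^2M$. Since $\log M\gtrsim\log R$, the upper bound follows.

\smallskip
\emph{Lower bounds.} Apply Proposition \ref{prop:real} to the path in Proposition \ref{prop:paths}(a), and dilate by $2\epsilon K^2$. The resulting instance has $N(\epsilon)>9^l$ and diameter at most $CK^2\epsilon(l+1)3^l$. Take the largest $l$ for which this is at most $D$. Then $9^l$ has order $R^2/\log^2R$. If no $l$ qualifies, $R$ is bounded in terms of $m/L$, and $N(\epsilon)\ge1$ suffices.

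For $n=3$, use Proposition \ref{prop:paths}(b) with $b^{2l}$ edges of length $b^{-l}$, $l\ge1$. The same argument gives $N(\epsilon)\ge b^{2l}$ with diameter at most $CK^2\epsilon b^l$. For $n>3$, add variables on which $f$ does not depend.
\end{proof}

\begin{remark}\label{rem:pg}
The orders in Theorem \ref{thm:dim} also hold for the proximal gradient method with step $1/(4L)$, obtained by setting $\beta_k=L_k=0$.

For the upper bounds, take $E_k=\phi(y_k)-\phi(y^*)$. Then \eqref{eq:basic} gives $E_1+q_1\le D^2$ and $E_{k-1}-E_k\ge q_k$. So $\sum\|v_k\|^2\lesssim D^2$, and the proof above applies without the estimate on $d_k$.

For the lower bounds, take $y_k=Y(k/K)$ and $g_k=-d_k$, so that $\|g_k\|\asymp\ell(k/K)/K$. Prescribe the value $F_k=\sum_{i\le k}\ip{g_i}{d_i}$ and the gradient $g_{k+1}$ at $y_k$. Let $i<j$, $\nu=\nu(i/K,j/K)$ and $g\in\{g_{i+1},g_{j+1}\}$. If $j-i\le K$, the bound on $Y''$ gives $\|g_l-g\|\lesssim\sqrt\nu/K$ for $i<l\le j+1$. Hence
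\[
|F_j-F_i-\ip g{y_j-y_i}|=\Big|\sum_{i<l\le j}\ip{g_l-g}{d_l}\Big|\lesssim\nu/K.
\]
If $j-i>K$, then $\|g\|\lesssim\sqrt\nu/K$ and $|F_j-F_i|\lesssim\nu/K$. So (F1) again holds with $\lambda\lesssim1/K$, and we dilate as before.
\end{remark}

\subsection{Further Discussions: One Fixed Problem}

The instances above depend on $\epsilon$. To test the little-$o$ bounds we need one instance for all $\epsilon$.

\begin{theorem}\label{thm:single}
Let $0<m\le L$ and $n\ge3$, and let $\{\psi_k\}$ be positive and nonincreasing. There is an instance in $\R^n$, with parameters $(L,m,D)$ for some finite $D$, such that $\|v_k\|\ge\psi_k$ for all $k$, if and only if $\sum\psi_k^2<\infty$. In that case the instance can be chosen so that $\{y_k\}$ converges, $v_k=\nabla f(y_k)$ and $L_k=0$ for all $k$.
\end{theorem}

\begin{proof}
Necessity follows from \eqref{eq:main}. Conversely, put $\psi_i'=\max_{j\le i}2^{j-i}\psi_j$. This sequence is nonincreasing and square-summable, dominates $\{\psi_i\}$, and satisfies $\psi_{i+1}'\ge\psi_i'/2$. Divide it by $(\sum\psi_i'^2)^{1/2}$ and round each term down to a power $\ell_i$ of $1/b$. Propositions \ref{prop:paths}(b) and \ref{prop:real} give an instance with convergent iterates and $\|v_k\|\ge\ell(k/K)/K^2\ge\ell_k/K^2$. A dilation completes the proof.
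\end{proof}

\noindent On these instances Step 3 never detects nonconvexity, and mFISTA coincides with FISTA with step $1/(4L)$.

\medskip\noindent
For convex problems we let the iterates rotate in a plane whose orientation follows the path in Proposition \ref{prop:paths}(c). The changing orientation gives the convexity inequalities between nearby iterations. One further coordinate gives them between distant iterations.

\begin{theorem}\label{thm:convex}
Let $\{\psi_k\}$ be positive and nonincreasing with $\sum k^{1/2}\psi_k<\infty$. For every $L>0$ there is an instance in $\R^9$, with $f$ convex and $h$ the indicator of a ball, such that $\|v_k\|=\|\nabla f(y_k)\|\ge\psi_k$ for all $k$.
\end{theorem}

\begin{proof}
For $t\ge1$ put
\[
\delta(t)=\sum_{j\ge0}2^{3j/2}\psi_{2^j}\operatorname{sech}\Big(\frac{\log(t/2^j)}{100}\Big).
\]
The coefficients are summable by the hypothesis. Thus $\sum\delta(k)/k<\infty$ and $\delta(k)\gtrsim k^{3/2}\psi_k$. Moreover, $t|\delta'|\le\delta/100$ and $t^p|\delta^{(p)}|\lesssim\delta$ for $p\le4$.

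\smallskip
\emph{The condition to be checked.} Given any sequence $\{y_k\}$, define $x_k$ and $g_k$ as in \eqref{eq:g}. Put $F_1=0$, $F_k-F_{k-1}=\frac12\ip{g_k+g_{k-1}}{d_k}$, and
\[
B_{ij}=F_j-F_i-\ip{g_i}{y_j-y_i},\qquad S_{ij}=B_{ij}-\tfrac32\|g_i-g_j\|^2.
\]
Prescribe the value $F_k+\frac12\|g_k\|^2$ and the gradient $g_k$ at $x_k=y_k+g_k$. The hypothesis of (F2), with $L=\frac14$, is then exactly $S_{ij}\ge0$ for all $i,j\ge1$. The quantity $S_{ij}$ is additive over orthogonal components.

Write $i_*=\min\{i,j\}$. Telescoping gives
\begin{equation}\label{eq:double}
B_{ij}=\sum_{i_*<p,q\le\max\{i,j\}}\pi_{pq}\ip{g_p-g_{p-1}}{d_q},
\end{equation}
where $\pi_{pq}\in\{0,\frac12,1\}$ and $\pi_{pq}+\pi_{qp}=1$. (If $i<j$, then $\pi_{pq}=1$ for $p<q$; if $i>j$, then $\pi_{pq}=1$ for $p>q$.) For a small constant $c_0$ fixed below, call a pair $i\ne j$ \emph{near} if $|i-j|<c_0i_*$, and \emph{far} otherwise.

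\smallskip
\emph{The scalar component.} Let $\gamma_k=\delta(k)/(k+100)^2$, $s_0=0$, $s_k=\beta_{k-1}s_{k-1}+\gamma_k$ and $y_k=-\sum_{i\le k}s_i$. Then $g_k=\gamma_k$. The logarithmic derivative of $\delta(t)/(t+100)^2$ lies between $-0.03$ and $-0.009/t$. Hence
\[
s_k\ge u_k\gamma_k\gtrsim\delta(k)/k,\qquad\delta(k)/k^3\lesssim\gamma_{k-1}-\gamma_k\le s_k/6.
\]
This sequence $\{y_k\}$ is bounded: $\zeta_k=-\sum_{i\le k}a_{i-1}\gamma_i$ is bounded, and $y_k$ lies between $y_{k-1}$ and $\zeta_k$.

The piecewise linear interpolant of the points $(y_k,\gamma_k)$ has slopes in $[0,\frac16]$, and $B_{ij}$ is a Bregman distance of its primitive. So $B_{ij}\ge3(\gamma_i-\gamma_j)^2$. For a far pair, keep only the terms of \eqref{eq:double} with $p,q\le i_*+\lceil c_0i_*\rceil$. We obtain
\begin{equation}\label{eq:slack}
S_{ij}\ge\tfrac12B_{ij}\ge0\ \text{ for all pairs},\qquad S_{ij}\gtrsim c_0^2\,\delta(i_*)^2/i_*^2\ \text{ for far pairs}.
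\end{equation}

\smallskip
\emph{The rotating component.} Let $Y$ be the smoothing of the path in Proposition \ref{prop:paths}(c), with $K$ large. Identify $\R^8$ with $\mathbb C^4$, using the real inner product, and put
\[
V(\theta)=\frac{(Y(\theta/K),10)}{\|(Y(\theta/K),10)\|}\in\R^4,\qquad U(\theta)=e^{\ii\theta}V(\theta).
\]
The map from $Y$ to $V$ is smooth and bi-Lipschitz on the ball of radius $2$, and any two values of $V$ have inner product at least $\frac12$. We have $\|V^{(p)}\|\lesssim\ell(\theta/K)/K^p$ for $1\le p\le4$, and $\ell(\theta/K)^2\asymp K^3/\theta$ for large $\theta$. Since $\|U'\|^2=1+\|V'\|^2$, it follows that for large $\theta$
\begin{equation}\label{eq:V}
\|V'\|\lesssim\sqrt{K/\theta},\quad\|V''\|\lesssim1/\sqrt{K\theta},\quad\ip{U''}{U'}=\mathcal O(1/\theta),\quad U'''=-U'+o(1).
\end{equation}
Here and below, constants in $\mathcal O$ do not depend on $K$, and $o(1)$ refers to $\theta\to\infty$ with $K$ fixed.

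Set $y(t)=r(t)U(\sqrt t)$ with $r(t)=\delta(t)/\sqrt t$. Let $y_k=y(k)$ for $k\ge1$, and $y_0=y_1$. Write $\theta=\sqrt t$ and $\omega=d\theta/dt=1/(2\theta)$. A derivative that falls on $r$ or $\omega$ contributes a factor $\mathcal O(1/t)=\mathcal O(\omega/\theta)$. So $y^{(p)}=r\omega^p(U^{(p)}+\mathcal O(1/\theta))$ for $p\le4$. By Proposition \ref{prop:coeff}, $1-\beta_k=\mathcal O(\omega^2)$ and $\beta_k-\beta_{k-1}=o(\omega^2)$ at $t=k$. Taylor's formula, \eqref{eq:g} and \eqref{eq:V} now give, at $t=k$,
\begin{equation}\label{eq:expand}
\begin{aligned}
d_k&=r\omega\,(U'+\mathcal O(1/\theta)),&g_k&=-r\omega^2(U''+\mathcal O(1/\theta)),\\
g_k-g_{k-1}&=r\omega^3(U'+o(1)),\qquad&F_k-F_{k-1}&=\mathcal O(r^2\omega^2/k).
\end{aligned}
\end{equation}

We claim that this component has $S_{ij}\ge0$ for near pairs, if first $K$ is taken large and then $c_0$ small. A near pair has $i_*>1/c_0$, so all $o(1)$ terms can be made small. Evaluate $r,\omega,\theta$ and the derivatives of $U,V$ at $t=i$. Put $\vartheta=\sqrt j-\sqrt i$, and let $\Delta U,\Delta V$ be the increments of $U,V$ from $\sqrt i$ to $\sqrt j$.

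Suppose first that $|\vartheta|\le1$. Each inner product in \eqref{eq:double} equals
\[
r^2\omega^4\big(\cos(\sqrt p-\sqrt q)+o(1)\big)\ge r^2\omega^4/2.
\]
So $B_{ij}\ge r^2\omega^4(i-j)^2/4$, while $\|g_i-g_j\|^2\lesssim r^2\omega^6(i-j)^2$. Hence $S_{ij}\ge0$.

Suppose next that $|\vartheta|>1$, and put $\eta=|\vartheta|/\theta\asymp|i-j|/i$. Then $1/\theta\le\eta\le c_0$. The corresponding parameter interval of the path has length at least $1/K$, and on it $\mu\asymp K^2\eta$, which is less than $1$ for small $c_0$. Lemma \ref{lem:smooth} gives $\|\Delta V\|^2\gtrsim K\eta$. Therefore
\begin{equation}\label{eq:DU}
\|\Delta U\|^2\ge\|\Delta V\|^2+1-\cos\vartheta\ge\|\Delta V\|^2+\tfrac12\sin^2\vartheta\gtrsim K\eta.
\end{equation}
Since $U''=e^{\ii\theta}(-V+2\ii V'+V'')$ and $\ip{V'}V=0$,
\[
\ip{U''}{\Delta U}=\tfrac12\|\Delta U\|^2+2\sin\vartheta\,\ip{V'}{\Delta V}+\ip{e^{\ii\theta}V''}{\Delta U}.
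\]
By \eqref{eq:V} and \eqref{eq:DU}, the last two terms are $\mathcal O(\|V'\|+1/K)\|\Delta U\|^2$. Also $y_j-y_i=r(\Delta U+\mathcal O(\eta))$. By \eqref{eq:expand}, both $F_j-F_i$ and $\|g_i-g_j\|^2$ are $\mathcal O(r^2\omega^2\eta)$. Thus
\[
S_{ij}=r^2\omega^2\big(\ip{U''}{\Delta U}+\mathcal O(\eta)\big)=r^2\omega^2\|\Delta U\|^2\big(\tfrac12+\mathcal O(1/K)+o(1)\big)\ge0.
\]
This proves the claim. Fix $K$ and $c_0$.

\smallskip
\emph{Combining the components.} In the rotating component, $\|y_k\|$, $\|g_k\|$ and $|F_k-F_{k-1}|$ are bounded by a constant times $\delta(k)k^{-1/2}$, $\delta(k)k^{-3/2}$ and $\delta(k)^2k^{-3}$, respectively. Since $t|\delta'|\le\delta/100$, its $|S_{ij}|$ is at most a constant times $\delta(i_*)^2/i_*^2$ for every pair. Multiply this component by a sufficiently small positive constant and join it to the scalar one. By \eqref{eq:slack} and the claim, the resulting bounded sequence in $\R^9$ has $S_{ij}\ge0$ for all pairs.

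Let $f$ be given by (F2), and let $h$ be the indicator of a ball with the sequence in its interior. Since $f$ is convex, $L_k=0$, and the algorithm produces this sequence. Moreover,
\[
\|v_k\|=\|\nabla f(x_k-g_k)\|\ge\tfrac34\|g_k\|.
\]
The scalar component makes $g_k\ne0$ for all $k$. By \eqref{eq:expand} and $\|U''\|\to1$, the norm $\|g_k\|$ is at least a fixed multiple of $\delta(k)k^{-3/2}$ for large $k$. So $\inf_k\|v_k\|/\psi_k>0$, and a dilation completes the proof.
\end{proof}

\begin{corollary}\label{cor:gauge}
\begin{itemize}
\item[\rm(a)] Let $\kappa(\epsilon)>0$ tend to $0$ as $\epsilon\to0$. Some instance in $\R^3$ with convergent iterates has $N(\epsilon)>\kappa(\epsilon)\epsilon^{-2}$ for arbitrarily small $\epsilon$. Some instance in $\R^9$ with convex $f$ has $N(\epsilon)>\kappa(\epsilon)\epsilon^{-2/3}$ for arbitrarily small $\epsilon$.
\item[\rm(b)] An instance in $\R^3$ with $\liminf_{\epsilon\to0}N(\epsilon)\,\epsilon^2\log^p(1/\epsilon)>0$ exists if and only if $p>1$. In $\R^2$ none exists for $p<2$.
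\item[\rm(c)] An instance with convex $f$ and $\liminf_{\epsilon\to0}N(\epsilon)\,\epsilon^{2/3}\log^p(1/\epsilon)>0$ exists in $\R^9$ if $p>2/3$. None exists in any dimension if $p\le1/3$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Let $\alpha=2$ or $\alpha=2/3$. Choose $\epsilon_j\le2^{-j}$ with $\kappa(\epsilon_j)\le4^{-j}$, and put
\[
M_j=\lfloor\kappa(\epsilon_j)\epsilon_j^{-\alpha}\rfloor,\qquad\psi_k=2^{-k}+\sum_{j:\,M_j\ge k}\epsilon_j.
\]
Since $\sum_j\epsilon_jM_j^{1/\alpha}<\infty$, Theorem \ref{thm:single} or Theorem \ref{thm:convex} applies, respectively. It gives $N(\epsilon_j)\ge M_j+1$.

(b), (c) For existence, take $\psi_k=(k\log^p(k+1))^{-1/\alpha}$. Conversely, a positive lower limit forces $\|v_k\|$ to be at least a fixed multiple of this $\psi_k$ for large $k$. This contradicts \eqref{eq:main} if $\alpha=2$ and $p\le1$, or if $m=0$, $\alpha=2/3$ and $p\le1/3$. The planar statement follows from Theorem \ref{thm:dim}.
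\end{proof}

\noindent Part (b) shows that the dimension three in Theorem \ref{thm:single} cannot be lowered.

\section{Conclusion}\label{sec:conclusion}

The stationarity bounds of \cite{Sim} for Algorithm mFISTA all follow from inequality \eqref{eq:main}, which needs no assumption on the iterates and is sharp in unrestricted dimension. For nonconvex problems, three variables suffice to attain both the order $\epsilon^{-2}$ and the square-summability limit. In two variables the worst case is smaller by a factor of exact order $\log^2(1/\epsilon)$.

\medskip\noindent
For convex problems in fixed dimension, $o(\epsilon^{-2/3})$ is sharp in the sense of Corollary \ref{cor:gauge}(a). We have not determined the logarithmic threshold in part (c), which lies between $1/3$ and $2/3$, or the least dimension in which Theorem \ref{thm:convex} holds. The worst case in one variable, and the exact dependence on $m/L$ in a fixed dimension, are also left open.

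\end{document}
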